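# The Depth of Online Binary Space Partitioning Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

The online Binary Space Partitioning Forest (BSP-Forest) learns from streaming data using oblique cuts in pairs of features. Its cost depends on the depth of its trees, which has so far been assumed to be logarithmic. We ask how deep these trees are, and how the answer depends on the dimension $d$. For $n$ points with a bounded density, we prove that the height is $\mathcal O(\log n)$ uniformly in $d$, and we find the leading constant of the depth of a datapoint. For fully grown trees it is $\pi^2/4$ in the plane and below $5.3$ in every dimension. For uniform data in high dimensions it has two different limits, according as $\log n\ll d$ or $\log n\gg d$. The second limit comes from a distributional fixed-point equation. We also give an exact online sampler that computes no convex hulls and runs in expected time $\mathcal O(dn\log n)$, improving the previous best case by a factor of $d$.

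## 1 Introduction

The BSP-Tree Process (Fan et al., 2018, 2019) divides a $d$-dimensional space recursively by random hyperplanes, each oblique in two dimensions and parallel to the rest. Fan et al. (2020) turned it into an online forest by storing at each node the convex hull of its datapoints. They report a training cost of $\mathcal O(d^2n\log n)$ per tree if the tree is balanced, and $\mathcal O(d^2n^2)$ in the worst case. A balanced tree in the axis-aligned Mondrian Forest (Lakshminarayanan et al., 2014) costs $\mathcal O(dn\log n)$.

This comparison takes for granted that the two kinds of tree have similar depth. There are two reasons to doubt it. (1) *Unbalanced cuts*: an oblique cut may remove only a small corner of a block, and the blocks become more complicated as $d$ grows. (2) *Dependence on shape*: the proportions in which a cut divides a block depend on all earlier cuts, so the usual analysis of trees with independent splits does not apply.

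In this paper we determine the depth, in three steps.

*(i) Balance:* We bound the height uniformly in $d$. With the budget used by Fan et al. (2020), the expected height is logarithmic in $n$ for every data sequence in the unit cube.

*(ii) Exact constants:* We express the depth through the number of facets of a random polytope, and solve for this polytope's coordinate projections as $d\to\infty$. Although every cut is oblique, the two-dimensional projections become axis-aligned rectangles.

*(iii) Cost:* We replace convex hulls by bounding boxes without changing the law of the tree. This removes the extra factor of $d$, which Fan et al. (2020) left for future work.

All results are theoretical. The proofs of the theorems are in the appendices.

## 2 The BSP-Tree Process

Let $d\ge2$, and let logarithms be natural. For a compact set $K$, write $h(K,u)=\max_{x\in K}\langle x,u\rangle$. Let $\square(K)$ be its axis-aligned bounding box, $\Pi_{ij}K$ its projection on dimensions $(i,j)$, and $L_{ij}(K)$ the perimeter of the convex hull of $\Pi_{ij}K$. Put $\mathcal A=\{\pm e_1,\dots,\pm e_d\}$, and $x_a=\langle x,a\rangle$ for $a\in\mathcal A$.

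For each pair $i<j$, give the hyperplanes
$$\{x:x_i\cos\theta+x_j\sin\theta=r\},\qquad \theta\in[0,2\pi),\ r>0,$$
the intensity $d\theta\,dr/(2(d-1))$. The sum over pairs is a translation-invariant measure $\Lambda=\nu(du)\,dr$, where the measure $\nu$ on normals has mass $\pi d/2$. By Cauchy's formula, the hyperplanes meeting the convex hull of $K$ have measure
$$\Lambda[K]=\int h(K,u)\,\nu(du)=\frac1{2(d-1)}\sum_{i<j}L_{ij}(K).\tag{1}$$
For a box this is the sum of the side lengths, as in the Mondrian process.

A node with datapoints $S$ is a leaf if $|S|\le3$. Otherwise it waits an exponential time of rate $\Lambda[S]$. It is then cut by a hyperplane drawn from $\Lambda$, conditioned to meet the hull of $S$. The children continue independently until time $t_n\in(0,\infty]$.

This is the batch tree that the algorithm of Fan et al. (2020) is designed to reproduce. Their budget $\tau_n$ corresponds to $t_n=2(d-1)\tau_n$, and we call their choice $\tau_n=n^{1/(d+2)}$ the *standard budget*. Given data $X_1,\dots,X_n$, let $H_n$ be the height of the tree and $D_n$ the depth of $X_1$. For i.i.d. data, the newest datapoint has depth distributed as $D_n$.

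One path of the tree can be generated from a Poisson process of hyperplanes with intensity $\Lambda\otimes dt$, independent of the data. Let $Z_t(x)$ be the cell containing $x$ that is formed by the hyperplanes born by time $t$. Let $S_t$ be the datapoints in $Z_t(X_1)$. Hyperplanes missing the hull of $S_t$ leave $S_t$ unchanged. Hence $D_n$ is distributed as the number of jumps of $S_t$ with $t\le t_n$ and $|S_{t-}|\ge4$.

We call $Z=Z_1(0)$ the *zero cell*. By scaling, $Z_t(x)$ has the law of $x+Z/t$.

**Lemma 1.** *(Bounding box) For every compact $K$, we have $\Lambda[K]\ge\Lambda[\square(K)]/\sqrt2$.*

*Proof.* Let $w_i$ be the sides of the box. Integrating $ds\ge(|dx_i|+|dx_j|)/\sqrt2$ around the projected hull gives $L_{ij}(K)\ge\sqrt2(w_i+w_j)$. Now use (1). ∎

## 3 Depth and Cost of Online BSP-Forests

**Height:** The first result replaces the assumption that the tree is balanced.

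**Theorem 1.** *For all $d\ge2$, $n\ge1$ and integers $k\ge0$,*
$$\mathbb P(H_n>k)\le nQ\,(0.94)^k,\qquad \mathbb EH_n\le17\log(nQ)+18,$$
*in each of the following cases:*

1. *The data are any fixed points of $[0,1]^d$, and $Q=(2+2t_n)^d$.*
2. *The data are i.i.d. on $[0,1]^d$ with density at most $M$, the budget is arbitrary, and $Q=nM$.*

For the standard budget, $(2+2t_n)^d\le(4d)^dn$. The expected height is then $\mathcal O(\log n+d\log d)$ on every data sequence in the cube.

**The zero cell in high dimensions:** Define
$$\kappa_d=\frac1d\,\mathbb E\Lambda[Z]=\frac14\,\mathbb EL_{12}(Z).$$
A hyperplane of the process carries a facet of $Z$ exactly when it cuts the cell formed by the others. By the Mecke formula, $d\kappa_d$ is therefore the expected number of facets of $Z$. Put
$$\varphi(y,z)=\sqrt{y^2+z^2}-z .$$

**Theorem 2.**

1. *We have $\kappa_2=\pi^2/4$, and $\kappa_d<5.3$ for all $d$.*
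2. *There is a unique law of a random variable $Y\in[0,\infty)$ such that*
$$\mathbb P(Y>y)=\exp\{-\mathbb E\,\varphi(y,Y)\},\qquad y\ge0.\tag{2}$$
*As $d\to\infty$, $h(Z,e_1)$ converges in distribution to $Y$, and $\kappa_d\to\kappa_\infty:=2\,\mathbb EY$. The Hausdorff distance between $\Pi_{12}Z$ and its bounding rectangle tends to $0$ in probability.*
3. *We have $3.2<2\sqrt2/\log(1+\sqrt2)\le\kappa_\infty\le4$.*

The boundedness of $\kappa_d$ depends on the choice of cuts. For normals uniform on the whole sphere, the expected number of facets divided by $d$ is asymptotic to $\sqrt{2\pi d/3}$ (Kabluchko, 2021).

**Depth of a datapoint:** One more constant is needed. Let $\eta(v)=-v\log v-(1-v)\log(1-v)$, and let $F_\theta(r)$ be the area of $\{x\in[0,1]^2:x_1\cos\theta+x_2\sin\theta\le r\}$. The mean entropy of a BSP cut of the unit square is
$$\bar\eta=\int_0^{\pi/4}\!\int_0^{\cos\theta+\sin\theta}\eta(F_\theta(r))\,dr\,d\theta ,$$
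and we set $\kappa_0=1/\bar\eta$. Since $F_\theta'\le1/\cos\theta$ and $\int_0^1\eta=1/2$, the inner integral is at least $(\cos\theta)/2$. Thus $\kappa_0\le2\sqrt2<\kappa_\infty$.

**Theorem 3.** *Let the data be i.i.d. with density $f$ on $[0,1]^d$. Let $t_n\in[1,\infty]$ and $\ell_n=\log\min\{n,t_n^d\}$. The following limits hold in $L^1$ as $n\to\infty$.*

1. *If $d$ and a bounded $f$ are fixed and $t_n\to\infty$, then $D_n/\ell_n\to\kappa_d$.*
2. *If $f$ is uniform, $d\to\infty$ and $\ell_n/d\to\infty$, then $D_n/\ell_n\to\kappa_\infty$.*
3. *If $f$ is uniform and $(\log n)/d\to0$, then $D_n/\log n\to\kappa_0$.*

Part 1 requires neither smoothness nor a lower bound on $f$. With the standard budget, $\ell_n\sim\frac d{d+2}\log n$ for fixed $d$, and $\ell_n\sim\log n$ when $d\to\infty$.

For comparison, a Mondrian cut divides the volume of a box in a uniform proportion, which gives the binary search tree constant $2$ (Devroye, 1998). For uniform data and unlimited budget the constants are as follows.

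| Tree and regime | Limit of $D_n/\log n$ |
|---|---|
| Mondrian | $2$ |
| BSP, $d=2$ | $\pi^2/4\approx2.47$ |
| BSP, any fixed $d$ | $\kappa_d<5.3$ |
| BSP, $\log n\ll d$ | $\kappa_0\le2\sqrt2$ |
| BSP, $1\ll d\ll\log n$ | $\kappa_\infty\in(3.2,4]$ |

Coarse numerical evaluation suggests $\kappa_0\approx2.5$ and $\kappa_\infty\approx3.7$. No proof uses these two approximations.

**Online updates without convex hulls:** We let each node propose hyperplanes through the bounding box of its data. By Lemma 1, a proposal splits the data with probability at least $1/\sqrt2$, whatever the data and the dimension. A proposal that does not split them is *idle*. Idle hyperplanes are kept, because a later datapoint may land beyond one of them.

A node stores its box $\square$, its start time $s$, and the time $\sigma$ up to which it has been simulated (initially $\sigma=s$). It also stores a time-ordered list of its idle hyperplanes, each marked with the side on which its data lie. An internal node stores its cut, born at $\sigma$. A leaf stores its datapoints. Appendix A shows how to draw each proposal in $\mathcal O(d)$ operations.

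> **Algorithm 1** Grow$(v,t)$, for a leaf $v$
>
> 1. If $v$ holds at most $3$ datapoints, return.
> 2. Run the Poisson process of hyperplanes meeting $\square$ on $(\sigma,t]$, until one splits the data. Append the idle ones to the list.
> 3. If none splits the data, set $\sigma=t$. Otherwise set $\sigma$ to the time of that cut, create two leaves starting at $\sigma$, and call Grow on both.

> **Algorithm 2** Insert$(v,x,t)$
>
> 1. If $v$ is a leaf, call Grow$(v,t)$.
> 2. If $v$ is a leaf with at most $3$ datapoints, add $x$, update $\square$, call Grow$(v,t)$ and return.
> 3. Let $\square'$ be the bounding box of $\square\cup\{x\}$. Scan $(s,\sigma)$ in time order, merging the list with a new Poisson process of hyperplanes that meet $\square'$ but not $\square$. Stop at the first hyperplane separating $x$ from the data of $v$.
> 4. If there is one, at time $\sigma'$, put a new node above $v$. It has start time $s$, box $\square'$, this cut, and the previously scanned hyperplanes as its list. Its children are the leaf $\{x\}$ and $v$, both starting at $\sigma'$. The node $v$ keeps the part of its old list after $\sigma'$.
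> 5. Otherwise give $v$ the box $\square'$ and the merged list. If $v$ is a leaf, store $x$ in it. If not, call Insert on the child on the side of $x$.

On arrival of $X_m$ we call Insert$(\text{root},X_m,t_m)$. A leaf is brought up to the current budget only when it is visited. The *completed tree* is obtained by calling Grow at every leaf.

**Computational complexity:** We count real arithmetic operations, elementary functions and uniform random draws at unit cost.

**Theorem 4.** *For every fixed data sequence in $\mathbb R^d$ and all budgets $t_1\le\dots\le t_n$, the completed tree has the law of the batch BSP-Tree with budget $t_n$. The $n$ insertions and the completion take expected time $\mathcal O(dn(1+\mathbb EH_n))$ and expected memory $\mathcal O(dn)$, with absolute constants.*

By Theorem 1, the expected time is $\mathcal O(dn\log(nM))$ for i.i.d. data with density at most $M$. With the standard budget it is $\mathcal O(dn(\log n+d\log d))$ on every sequence in the cube.

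## 4 Related Work

The complexity statements of Lakshminarayanan et al. (2014) and the optimal case of Fan et al. (2020) assume balanced trees. The closest rigorous result is Proposition 2 of Mourtada et al. (2021), a logarithmic bound on the expected depth of a Mondrian tree under a regularity condition on the density. Part 2 of Theorem 1 follows their scheme of showing that the mass around a point decays geometrically. We apply it to an enclosing box, since the oblique block has no simple description.

Exact depth constants are known for split trees (Devroye, 1998), whose split proportions are i.i.d. Jain et al. (2026) give finer expansions for one-dimensional isolation trees. Devroye and King (2011) study high-dimensional trees whose hyperplanes pass through datapoints. None of these models includes the BSP-Tree.

The BSP-Tree Process is an iteration stable (STIT) tessellation in the sense of Nagel and Weiss (2005). The description of one block as a Poisson zero cell is standard in that theory, and O'Reilly and Tran (2021) use it to obtain risk bounds. Ergodicity under rescaling is studied by Martínez and Nagel (2012). Kabluchko (2020, 2021) computes the face numbers of isotropic zero cells and their growth with $d$. Zero cells also appear in Bodini's (2026) analysis of active ranking.

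The isotropic formulas do not apply to normals confined to coordinate planes. We instead view the cell as a random system with two variables per inequality, and propagate bounds through it. This idea comes from linear programming (Aspvall and Shiloach, 1980) and random 2-SAT (Chvátal and Reed, 1992). Equations of the same general kind as (2) are surveyed by Aldous and Bandyopadhyay (2005).

Ge et al. (2019) sample oblique cuts in batch by rejection from an enclosing ball, and approximate the cutting rate by that of the ball. Our sampler also uses rejection. It is exact and online, and its acceptance probability is bounded below independently of $d$.

## 5 Conclusion & Future Work

Pairwise oblique cuts change the depth of the Mondrian Forest by a bounded factor, and they need not change the order of its running time. We have identified this factor in every fixed dimension and on both sides of the scale $\log n\asymp d$. The limit when $(\log n)/d$ tends to a positive constant remains open, as does the sharp constant for the height.

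## A Generating a Hyperplane That Meets $\square'$ but Not $\square$

Put $\Delta_a=h(\square',a)-h(\square,a)$ for $a\in\mathcal A$. Arrivals have rate $\sum_a\Delta_a$. At each arrival:

1. Draw $a$ in proportion to $\Delta_a$, and draw $b$ uniformly from $\mathcal A\setminus\{\pm a\}$.
2. Draw $\theta\in(0,\pi/2)$ with density $\cos\theta$, and set $u=a\cos\theta+b\sin\theta$.
3. Draw $r$ uniformly between $h(\square,u)$ and $h(\square',u)$, and return $\{x:\langle x,u\rangle=r\}$.

The normal $u$ arises from $(a,b,\theta)$ and from $(b,a,\pi/2-\theta)$. Its intensity is therefore $(\Delta_a\cos\theta+\Delta_b\sin\theta)\,d\theta/(2(d-1))$. The bracket equals $h(\square',u)-h(\square,u)$, so $(u,r)$ has the required intensity. To generate all hyperplanes meeting a box, take the inner box to be one of its points.

## B Proof of Theorem 1

We maintain a box $\square_t\supset Z_t(X_1)\cap[0,1]^d$, starting from the cube. Whenever a hyperplane hits the box, we replace the box by the bounding box of its part on the side of $X_1$. Let $N_t$ count these hits. Every jump of $S_t$ is a hit, and the boxes do not depend on $X_2,\dots,X_n$.

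For a box with sides $w_i>0$ and for $\delta\ge0$, put $V_\delta=\prod_i(w_i+\delta)$. Let $V_\delta'$ be its value after a hit.

**Lemma 2.** *(Box contraction) Wherever $X_1$ lies in the box $\square$,*
$$\int\big(1-V_\delta'/V_\delta\big)\,d\Lambda\ \ge\ 0.06\,\Lambda[\square]-\delta d/4,$$
*where the integral is over the hyperplanes meeting $\square$.*

*Proof.* Fix a pair $(i,j)$, and put $A=w_i\cos\theta$ and $B=w_j\sin\theta$. Up to reflection, the hits in this pair are indexed by $\theta\in(0,\pi/2)$ and $r\in(0,A+B)$, with intensity $d\theta\,dr/(d-1)$.

Suppose $A\ge B$. The two parts have $i$-th sides at most $w_ir/A$ and $w_i(A+B-r)/A$. Whichever part is kept, $w_i$ loses at least the fraction $(1-\max\{r,A+B-r\}/A)_+$. Its integral over $r$ is $(A-B)^2/(4A)$. The case $B>A$ is symmetric.

Put $c=(w_i^2+w_j^2)^{1/2}\ge(w_i+w_j)/\sqrt2$. Then $\int\max(A,B)\,d\theta=c$ and $\int|A-B|\,d\theta=2c-w_i-w_j$. By Cauchy–Schwarz,
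$$\int_0^{\pi/2}\frac{(A-B)^2}{4\max(A,B)}\,d\theta\ge\frac{(2c-w_i-w_j)^2}{4c}\ge\frac{(\sqrt2-1)^2}{2\sqrt2}(w_i+w_j)\ge0.06\,(w_i+w_j).$$

The fractional loss of $w_i+\delta$ is that of $w_i$ multiplied by $1-\delta/(w_i+\delta)$. The angles with $A\ge B$ contribute at most $w_i/4$ to the integral, so this factor costs at most $\delta/4$. The same holds for $j$. Summing $(0.06(w_i+w_j)-\delta/2)/(d-1)$ over pairs proves the lemma. ∎

*Proof of Theorem 1.* For case 1, put $z=1/0.94$ and $\delta=1/t_n$. Since $z-1=0.06z$, Lemma 2 bounds the drift of $z^{N_t}V_\delta(\square_t)$ by $z\delta d/4$ times its value. Hence $e^{-z\delta dt/4}z^{N_t}V_\delta(\square_t)$ is a supermartingale. As $V_\delta\ge\delta^d$,
$$\mathbb Ez^{N_{t_n}}\le(1+t_n)^de^{zd/4}\le(2+2t_n)^d .$$
Markov's inequality gives $\mathbb P(D_n>k)\le Q(0.94)^k$.

For case 2, take $\delta=0$. By Lemma 2, the box after $k$ hits has expected volume at most $(0.94)^k$. If $D_n>k$, this box contains another datapoint. That event has probability at most $nM(0.94)^k$.

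In both cases a union bound over the datapoints gives the tail of $H_n$. Summing $\min\{1,nQ(0.94)^k\}$ over $k\ge0$ gives the bound on the mean. ∎

## C Proof of Theorem 2

Write $Y_a=h(Z,a)$ and $m_d=\mathbb EY_a$, which does not depend on $a\in\mathcal A$. For $a,c\in\mathcal A$ on different coordinates, the constraints
$$x_a\cos\theta-x_c\sin\theta\le r,\qquad 0<\theta<\pi/2,\ r>0,\tag{3}$$
that define $Z$ form a Poisson process of intensity $d\theta\,dr/(2(d-1))$. Each of them implies
$$Y_a\cos\theta-Y_c\sin\theta\le r.\tag{4}$$
Direct integration gives
$$\int_0^{\pi/2}(y\cos\theta-z\sin\theta)_+\,d\theta=\varphi(y,z).\tag{5}$$

For a set $J$ of at least two coordinates, let $Z_J\subset\mathbb R^J$ be defined by the constraints involving only $J$. It contains the projection of $Z$. It is distributed as the $|J|$-dimensional zero cell dilated by $(d-1)/(|J|-1)$.

**Lemma 3.** *(Block extent) We have $\kappa_2=\pi^2/4$, $m_d<2.65$ for all $d$, and $\sup_d\mathbb EY_a^2<\infty$.*

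*Proof.* For $d=2$ the process is isotropic, and its zero cell has $\pi^2/2$ sides on average. This classical value is the planar case of Theorem 1.1 of Kabluchko (2020). So $\kappa_2=\pi^2/4$, and $2\pi m_2=\mathbb EL_{12}(Z)=\pi^2$ gives $m_2=\pi/2$. The second moment is finite, because the cell is enclosed by the nearest lines with normals in three small, equally spaced arcs, and their distances are exponential.

Let $d\ge3$ and $J=\{2,\dots,d\}$. Let $\bar Y$ be the average of $h(Z_J,c)$ over the $2(d-1)$ choices of $c$. Then $m':=\mathbb E\bar Y=m_{d-1}(d-1)/(d-2)$.

If $Y_{e_1}>y$, then by (4) no constraint (3) with $a=e_1$ has $r<y\cos\theta-h(Z_J,c)\sin\theta$. These constraints are independent of $Z_J$. By (5) and the convexity of $\varphi(y,\cdot)$,
$$\mathbb P(Y_{e_1}>y\mid Z_J)\le e^{-\varphi(y,\bar Y)}.$$
Thus $Y_{e_1}$ is stochastically dominated by $\sqrt{E(E+2\bar Y)}$, where $E$ is an independent standard exponential variable. This gives $\mathbb EY_{e_1}^2\le2+2m'$. Jensen's inequality, with the Gamma$(3/2)$ density proportional to $\sqrt s\,e^{-s}$, gives
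$$m_d\le\Gamma(3/2)\sqrt{3/2+2m'}=\sqrt{\pi(3+4m')/8}.$$

For $d=3$ we have $m'=\pi$, so $m_3<2.473$. Whenever $m'\le3.71$, the bound gives $m_d<2.65$. This condition holds for $d=4$, since $1.5\cdot2.473<3.71$. It holds inductively for $d\ge5$, since $\frac43\cdot2.65<3.71$. ∎

Since $\Lambda[Z]\le\Lambda[\square(Z)]=\sum_aY_a$, we have $\kappa_d\le2m_d$. This proves part 1.

To find the limit, suppose that we require $x_a\ge y$. Each constraint (3) with $r<y\cos\theta$ then forces $x_c\ge(y\cos\theta-r)/\sin\theta$. This suggests the following branching process.

A particle of size $y$ has one child for each point of a unit-rate Poisson process on $\{0<\theta<\pi/2,\ 0<r<y\cos\theta\}$. The child has size $(y\cos\theta-r)/\sin\theta$. By (5), the sizes of the children have an atomless intensity $\mu_y$ with $\mu_y(z,\infty)=\varphi(y,z)$. This measure has mass $y$ and increases with $y$.

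Let $q(y)$ be the extinction probability from one particle of size $y$. Conditioning on its children gives
$$q(y)=\exp\Big\{-\int(1-q(z))\,\mu_y(dz)\Big\}.\tag{6}$$
In particular, $q$ is continuous and nonincreasing, with $q(0)=1$.

**Lemma 4.** *Almost surely on survival, the sizes of the particles are unbounded.*

*Proof.* The descendants of a particle that are reached only through sizes below $1/2$ are dominated by finitely many subcritical Galton–Watson trees. Survival therefore requires infinitely many particles of size at least $1/2$.

Reveal offspring in breadth-first order. For any $z$, each such particle has a child larger than $z$ with conditional probability at least $1-e^{-\varphi(1/2,z)}>0$. The conditional Borel–Cantelli lemma completes the proof. ∎

Put $Z^R=Z\cap\{\|x\|_1\le R\}$, allowing $R=\infty$.

**Lemma 5.** *(Propagation) Fix $a_1=\pm e_1$, $a_2=\pm e_2$ and $y_1,y_2\ge0$. As $d$ and $R$ tend to infinity, both of the nested events*
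$$\{y_1a_1+y_2a_2\in\Pi_{12}Z^R\}\subset\{Y_{a_1}\ge y_1,\ Y_{a_2}\ge y_2\}$$
*have probability tending to $q(y_1)q(y_2)$.*

*Proof.* We explore the constraints, starting from particles $(a_1,y_1)$ and $(a_2,y_2)$. A coordinate is *occupied* once it carries a particle. Particles are inspected in breadth-first order.

To inspect $(a,y)$, reveal all constraints (3) with $r<y\cos\theta$ and with $c$ on an unoccupied coordinate. Each creates a child $(c,(y\cos\theta-r)/\sin\theta)$. The exploration fails if two of these children share a coordinate.

No pair of coordinates is examined twice. When $k$ coordinates are occupied, the revealed points $(\theta,r)$ are Poisson with intensity $(d-k)/(d-1)$, and their labels $c$ are independent and uniform. So any fixed number of inspections can be coupled to agree with the branching process, without failure, with probability tending to $1$. Given the exploration, the unexamined part of the Poisson process has its original law.

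*Lower bound.* Fix $K$. Suppose the exploration dies out without failure, with at most $K$ particles, all of size at most $K$. Define $x$ by setting $x_a=y$ for each particle $(a,y)$, and setting the unoccupied coordinates to zero. Then $\|x\|_1\le K^2$. We check the constraints.

- Those between two unoccupied coordinates hold, since $r>0$.
- A violated constraint between an occupied and an unoccupied coordinate would have created a child on the latter. So there is none.
- Revealed constraints between occupied coordinates hold with equality.
- An unrevealed constraint between occupied coordinates can be violated only if $r\le\sqrt2K$. The conditional expected number of these is $\mathcal O(K^3/d)$.

Thus $x\in Z^R$ with conditional probability tending to $1$. Letting $K\to\infty$, the probability of the smaller event has lower limit at least $q(y_1)q(y_2)$.

*Upper bound.* On the larger event, (4) shows that $Y_c\ge y$ for every particle $(c,y)$. Fix $z>\max(y_1,y_2)$. Stop at extinction, or after the first inspection that creates a particle $(c,y)$ with $y>z$. By Lemma 4, the branching process stops after finitely many inspections, so the coupling holds up to this time with probability tending to $1$.

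In the second case, let $J$ consist of the coordinate of $c$ and all unoccupied coordinates. No constraint within $J$ has been examined, and $d-|J|$ is bounded in probability. We have $Y_c\le h(Z_J,c)$. By Lemma 3, the conditional mean of the latter is at most $3$ once $|J|/d$ is close to $1$. By Markov's inequality, the probability of the larger event has upper limit at most $q(y_1)q(y_2)+3/z$. Let $z\to\infty$. ∎

*Proof of part 2.* Lemma 5 with $y_2=0$ gives $\mathbb P(Y_a\ge y)\to q(y)$, and Lemma 3 gives $q(y)\le2.65/y$. So $q$ is the survival function of a finite variable $Y$, and $Y_a\to Y$ in distribution. By Fubini's theorem, a law satisfies (2) exactly when its survival function satisfies (6). This proves existence.

Let $G$ be the survival function of any solution. By (6), the product of $G(\text{size})$ over generation $k$ of the branching process is a bounded martingale with mean $G(y)$. Its limit is $1$ on extinction. On survival its limit is $0$, by Lemma 4, since each generation is finite and $G(\infty)=0$. Hence $G=q$.

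Let $\mathcal R$ be the bounding rectangle of $\Pi_{12}Z$. Lemma 5 gives $\mathbb P(v\in\mathcal R\setminus\Pi_{12}Z^R)\to0$ for every $v\in\mathbb R^2$. Fix $\varepsilon>0$. By tightness of the $Y_a$, with probability tending to $1$ the convex set $\Pi_{12}Z^R$ contains all of $\mathcal R\cap\varepsilon\mathbb Z^2$. It is then within $\sqrt2\varepsilon$ of $\mathcal R$, and the perimeters differ by at most $8\varepsilon$.

The mean perimeter of $\mathcal R$ is $8m_d$, and Lemma 3 gives uniform integrability. Therefore
$$\frac1d\,\mathbb E\Lambda[Z^R]=\frac14\,\mathbb EL_{12}(Z^R)\longrightarrow2\,\mathbb EY\qquad(d,R\to\infty).\tag{7}$$
Taking $R=\infty$ proves part 2. ∎

We record one consequence for Appendix D. By Lemma 5, the exchangeable variables $Y_{e_i}$ are asymptotically independent in pairs, as are the $Y_{-e_i}$. Truncation and Chebyshev's inequality give $d^{-1}\sum_aY_a\to\kappa_\infty$ in $L^1$. This variable dominates $\Lambda[Z]/d$ and has the same limiting mean. Hence
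$$\Lambda[Z]/d\to\kappa_\infty\quad\text{in }L^1.\tag{8}$$

*Proof of part 3.* Put $m=\mathbb EY$ and $\Phi(y)=\mathbb E\varphi(y,Y)$. By (2), $\Phi(Y)$ is standard exponential. For an independent copy $Y'$, this gives
$$\mathbb E\sqrt{Y^2+Y'^2}=m+1.$$

Since $\varphi(y,z)=y^2/(\sqrt{y^2+z^2}+z)$, the ratio $\Phi(y)/y$ increases and $\Phi(y)/y^2$ decreases. So $e^{-\Phi}$ crosses the exponential survival function of mean $m$ once, from above. It crosses the Rayleigh survival function of mean $m$ once, from below.

We use the cut criterion of Karlin and Novikoff (1963): if two laws have equal means and their survival functions cross once, the one with the heavier right tail gives the larger mean to every convex function. We apply it to each argument of $\sqrt{y^2+y'^2}$. For two independent Rayleigh variables the mean is $3m/2$. For two independent exponential variables it is $2m\int_0^1\sqrt{u^2+(1-u)^2}\,du$. Thus
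$$\frac32\,m\le m+1\le\Big(1+\frac{\log(1+\sqrt2)}{\sqrt2}\Big)m,$$
which is the claim for $\kappa_\infty=2m$. ∎

## D Proof of Theorem 3

We treat parts 1 and 2 together, writing $\kappa$ for the claimed limit. In both, $\ell_n/d\to\infty$ and $f\le M$ for a fixed $M\ge1$.

**Lemma 6.** *There are random variables $U_n\ge D_n$ with $U_n/\ell_n\to\kappa$ in $L^1$.*

*Proof.* Put $T'=2\sqrt2\,(nM)^{1/d}$ and $T=\min(t_n,T')$, so that $d\log T\sim\ell_n$. Let $U_n$ be the sum of three counts:

- the hyperplanes meeting the cube by time $1$;
- the number $N$ of hyperplanes born at times $t\in(1,T]$ that hit $Z_{t-}(X_1)$;
- the other datapoints in $Z_{T'}(X_1)$.

Each cut after $T'$ removes a datapoint, so $D_n\le U_n$. The first count has mean $d$. By Lemma 1 applied to a segment, the third has mean at most
$$nM\int_{\mathbb R^d}e^{-T'\|v\|_1/\sqrt2}\,dv=1.$$

The compensator of $N$ is $A=\int_1^T\Lambda[Z_t(X_1)]\,dt$, and $\mathbb E(N-A)^2=\mathbb EA=d\kappa_d\log T=\mathcal O(\ell_n)$. It remains to show that $A/(d\log T)\to\kappa$ in $L^1$. This ratio is the average over $s\in[0,\log T]$ of $e^s\Lambda[Z_{e^s}(X_1)]/d$, and each term has the law of $\Lambda[Z]/d$. In part 2 the claim follows from (8).

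In part 1, take $X_1$ as the origin. The maps $(u,r,t)\mapsto(u,e^sr,e^{-s}t)$ preserve the Poisson intensity. The image of any bounded set meets any other bounded set in measure tending to $0$ as $s\to\infty$. The induced flow on the Poisson process is therefore mixing, and the mean ergodic theorem gives the claim. ∎

**Lemma 7.** *We have $\liminf\mathbb ED_n/\ell_n\ge\kappa$.*

*Proof.* By compensation, $\mathbb ED_n=\int_0^{t_n}\rho_n(t)\,dt$, where $\rho_n(t)=\mathbb E\big[\Lambda[S_t]\mathbf 1\{|S_t|\ge4\}\big]$. Substitute $t=e^{s\ell_n/d}$. By Fatou's lemma, it suffices to show for each fixed $s\in(0,1)$ that
$$\liminf\ t\rho_n(t)/d\ge\kappa.\tag{9}$$
Here $t\to\infty$, and $\varepsilon:=(et\,n^{-1/d})^{1/2}\to0$. Put $R=\sqrt t$.

Write $Z_t(X_1)=X_1+Z/t$, with $Z$ a zero cell independent of the data. Let $W=Z_t(X_1)\cap[0,1]^d$. The number $N$ of hyperplanes meeting the cube by time $t$ is Poisson with mean $td$. They divide it into at most $\sum_{k\le d}\binom Nk$ cells. Each cell contributes $1$ to the integral of the reciprocal cell volume over the cube, so
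$$\mathbb E\frac1{f(X_1)\operatorname{vol}W}\le\sum_{k\le d}\frac{(td)^k}{k!}\le(et)^d.\tag{10}$$

For each normal $u$, choose measurably a maximiser $z_u$ of $\langle\cdot,u\rangle$ on $Z^R$. Define
$$C_u=(1-\varepsilon)(X_1+z_u/t)+\varepsilon W\ \subset Z_t(X_1).$$
Let $B_u$ be the event that $\int_{C_u}f<\frac12f(X_1)\operatorname{vol}C_u$. We claim that $\mathbb P(B_u)\to0$ uniformly in $u$.

In part 2, $B_u$ requires $X_1+z_u/t$ to lie outside the cube. As $X_1$ is uniform and independent of $z_u$, this has probability at most $R/t$.

In part 1, $X_1+Z/t$ lies in the cube with probability tending to $1$. Then $C_u=X_1+C/t$, where $C=(1-\varepsilon)z_u+\varepsilon Z\subset Z$ depends only on $Z$ and $u$. If the average of $f$ over $x+C/t$ is below $f(x)/2$, then $f(x)$ is at most twice the average of $|f(x+v/t)-f(x)|$ over $v\in C$. Integrating over $x$ bounds the conditional probability of this event, given $Z$, by
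$$2\sup_{v\in Z}\|f(\cdot+v/t)-f\|_1 .$$
This tends to $0$ by continuity of translation in $L^1$. Bounded convergence proves the claim.

Let $G_u$ be the event that $C_u$ contains at least three of $X_2,\dots,X_n$. A Binomial$(n-1,p)$ variable $\beta$ satisfies $\mathbb P(\beta\le2)\le3\,\mathbb E(\beta+1)^{-1}\le3/(np)$. Since $\operatorname{vol}C_u=\varepsilon^d\operatorname{vol}W$, (10) gives
$$\mathbb P(G_u^c)\le\mathbb P(B_u)+\frac{6(et)^d}{n\varepsilon^d}=\mathbb P(B_u)+6\varepsilon^d\to0,$$
uniformly in $u$.

On $G_u$ we have $|S_t|\ge4$ and $t\,h(S_t-X_1,u)\ge(1-\varepsilon)h(Z^R,u)-\varepsilon h(Z,-u)$. The left side is always nonnegative. Integrating in (1),
$$t\rho_n(t)\ge\mathbb E\Lambda[Z^R]-2\varepsilon d\kappa_d-\int\mathbb E\big[h(Z,u)\mathbf 1_{G_u^c}\big]\,\nu(du).$$
Each $h(Z,u)$ is at most the sum of two of the $Y_a$, and $\nu$ has mass $\pi d/2$. By Lemma 3 and Cauchy–Schwarz, the last term is $o(d)$. Finally, $\mathbb E\Lambda[Z^R]/d\to\kappa$, by monotone convergence in part 1 and by (7) in part 2. This proves (9). ∎

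*Proof of parts 1 and 2.* By Lemmas 6 and 7, the nonnegative variable $(U_n-D_n)/\ell_n$ has mean tending to $0$. Hence $D_n/\ell_n\to\kappa$ in $L^1$. ∎

*Proof of part 3.* The hyperplanes meeting the cube arrive at rate $d$ and are i.i.d. Each consists of a uniform pair of coordinates and an independent BSP cut of the unit square. Let $C_k$ be the block of $X_1$ in the cube after $k$ of them. Put $V_k=\operatorname{vol}C_k$ and $\xi_k=\log(V_{k-1}/V_k)$. Let $\mathcal F_k$ be generated by these hyperplanes and $C_k$. Given $\mathcal F_k$, the point $X_1$ is uniform on $C_k$.

Condition on $\mathcal F_{k-1}$ and on the $k$-th hyperplane, which divides $C_{k-1}$ in proportions $v$ and $1-v$, say. Then $\xi_k$ has mean $\eta(v)\in[0,1]$ and second moment $v\log^2v+(1-v)\log^2(1-v)\le2$.

Call the hyperplane *fresh* if neither of its coordinates has been used before. Given $\mathcal F_{k-1}$, it is fresh with probability at least $1-4k/d$. In that case $C_{k-1}$ is the product of the unit square in these coordinates with a set in the others, so $v$ is an area fraction of the square. Hence $|\mathbb E(\xi_k\mid\mathcal F_{k-1})-\bar\eta|\le4k/d$. By orthogonality of martingale differences,
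$$\log(1/V_k)=k\bar\eta+\mathcal O(k^2/d)+\mathcal O_{\mathbb P}(\sqrt k).$$

Fix $\varepsilon\in(0,1)$ and put $k_\pm=\lfloor(1\pm\varepsilon)\kappa_0\log n\rfloor$. Since $\log n=o(d)$, we obtain $nV_{k_+}\to0$ and $nV_{k_-}\to\infty$ in probability. By the first limit, with probability tending to $1$ the block $C_{k_+}$ contains no other datapoint, and so $D_n\le k_+$.

The first $k_-$ hyperplanes arrive before time $1\le t_n$ with probability tending to $1$. For $k\le k_-$, the $k$-th then counts towards $D_n$ if $C_k$ contains three other datapoints and $C_{k-1}\setminus C_k$ contains one. The first set has volume at least $V_{k_-}$. For a fresh hyperplane, the second has volume at least $\zeta_kV_{k_-}$, where $\zeta_k>0$ is the area of the part of the square away from $X_1$.

The law of $\zeta_k$ does not depend on $n$ or $k$. So the probability that the $k$-th hyperplane does not count tends to $0$, uniformly in $k\le k_-$. By Markov's inequality, $D_n\ge(1-o_{\mathbb P}(1))k_-$.

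Thus $D_n/\log n\to\kappa_0$ in probability. Theorem 1 gives uniform integrability, and hence convergence in $L^1$. ∎

## E Proof of Theorem 4

Call the output of Grow on a single fresh leaf holding $S$, with start time $s$, a *box tree* of $S$ started at $s$. It includes the idle lists. By Poisson thinning, forgetting these lists gives the BSP-Tree of Section 2.

*Exactness.* First suppose that Grow is called at every leaf whenever the budget rises. By independence of Poisson increments, this turns a box tree into a box tree with the larger budget. We show by induction on $|S|$ that Insert turns a box tree of $S$ into one of $S\cup\{x\}$.

If $|S|\le3$, nothing has yet been sampled, and Line 2 gives the claim. Otherwise, regard the root as generated by a Poisson process $P_0$ of hyperplanes meeting $\square$. Its union with the independent process of Line 3 is a Poisson process $P$ of hyperplanes meeting $\square'$. No hyperplane of $P$ before $\sigma$ splits $S$. The stored cut, if any, splits $S\cup\{x\}$. Hence the new root records exactly $P$ up to its first split of $S\cup\{x\}$, or up to the budget.

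In Line 4, $\sigma'$ is a stopping time for $P$. By the strong Markov property, the trimmed old tree is a box tree of $S$ started at $\sigma'$, conditionally independent of the past. In Line 5, given the new root, any old subtrees are independent box trees, and the induction hypothesis applies to the one receiving $x$. This proves the claim.

The actual algorithm only postpones each call of Grow until the leaf is next visited or the tree is completed. An unvisited leaf does not change. The two versions can therefore be coupled to make the same proposals and to have the same completed tree.

*Cost.* Let $D_{m,i}$ be the depth of $X_i$ in the completed tree after $m$ arrivals. Under this coupling it is nondecreasing in $m$.

Apart from calls of Grow, inserting $X_m$ costs $\mathcal O(d)$ for each visited node and each scanned hyperplane, using linked lists. At most $D_{m,m}+1$ nodes are visited. Every scanned hyperplane is a proposal on the path of $X_m$ in the resulting box tree. By Lemma 1, each proposal on this path is a cut with conditional probability at least $1/\sqrt2$. Their expected number is thus at most $\sqrt2\,\mathbb ED_{m,m}$. This part of the expected cost is $\mathcal O(d(1+\mathbb ED_{n,m}))$.

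In Grow, a proposal at a leaf with $k$ datapoints costs $\mathcal O(dk)$, including the boxes of any children. With conditional probability at least $1/\sqrt2$, it raises the depths of these $k$ points by one. All such proposals therefore cost $\mathcal O(d\sum_i\mathbb ED_{n,i})$ in expectation. The remaining $\mathcal O(d)$ per call is charged to a visit, to a split, or to one of the at most $n$ leaves at completion. Since $D_{n,i}\le H_n$, the time bound follows.

Finally, there are fewer than $2n$ nodes, each using $\mathcal O(d)$ memory apart from its list and its datapoints. The datapoints use $\mathcal O(dn)$ in total. There are fewer than $n$ cuts, so by Lemma 1 the expected number of stored proposals is at most $\sqrt2\,n$. Each uses $\mathcal O(1)$ memory. ∎
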